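# A Single-Cut Proof of Optimal Checkpointing for Adjoint Multistage Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the `CAMS` recurrences of Zhang and Constantinescu, completed with boundary values, minimize the number of recomputations in the adjoint of a multistage time-stepping scheme. As in their work, all steps have the same cost, all vectors have the same size, and memory transfers are free. The proof cuts an arbitrary schedule once, at a point that does not depend on the types or positions of its checkpoints. For general schemes it applies whether or not checkpoints may be released early, and it reduces the double dynamic program to one table. For stiffly accurate schemes it gives the published recurrence provided that a stored solution is kept until the step starting from it has been reversed. An example shows that this condition cannot be dropped.

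**Keywords:** checkpointing, adjoint method, multistage schemes, dynamic programming.

## 1 Introduction

Gradients of time-dependent simulations are commonly obtained by the adjoint method. A forward run

$$u_i=\mathcal N(u_{i-1}),\qquad i=1,\dots,m,$$

is followed by a reverse run

$$\lambda_{j-1}=\mathcal N'(u_{j-1})^T\lambda_j,\qquad j=m,\dots,1.$$

If $\mathcal N$ is an $\ell$-stage scheme, adjoint step $j$ needs the $\ell$ stage vectors of forward step $j$. When only $s$ vectors can be stored, some steps may have to be repeated. The checkpointing problem asks for the fewest repetitions.

Griewank and Walther solved this problem for checkpoints that hold solutions only [2, 3]. Their algorithm `Revolve` rests on a recurrence that splits a schedule at its next checkpoint. The classical justification first reduces to *persistent* schedules, which never discard a checkpoint early [4]. Gruslys et al. [5] gave a recurrence with two kinds of checkpoint, close to (5) below. Beaumont et al. [1] optimized over persistent schedules for heterogeneous chains and showed that persistence can lose optimality when sizes vary.

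Zhang and Constantinescu [8] introduced `CAMS`, which stores both solutions and stage values. Their main result is its optimality for stiffly accurate schemes (Lemma 4.1 and Theorem 4.2 there) and for general schemes (Lemmas 4.3 and 4.4 and Theorem 4.5). Each of the three lemmas has its own case distinction on the type of the next checkpoint. These arguments construct schedules and take it for granted that an optimal schedule splits in the same way. For $\ell=1$, Maddison [6] later wrote the general algorithm with one table and allowed a checkpoint to be overwritten after its last use.

This paper makes three contributions.

1. We replace the case distinctions by one splitting lemma. It supplies the lower bound for both kinds of scheme, with no reduction to a normal form. The published recurrences follow by substitution and removal of dominated terms.
2. We state the boundary values and the rule for releasing checkpoints, which the theorems in [8] leave implicit. The recurrences for general schemes hold with or without early release. Those for stiffly accurate schemes require it to be excluded.
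3. For general schemes with early release and any $\ell$, we show that the optimum obeys the `Revolve` recurrence itself, with different boundary values. Without early release, one term of the recurrence increases by one.

The constructions for the upper bounds are those of [3, 8]. Restricting a schedule to the two sides of a cut is a familiar device in pebbling; see [7] for a recent instance. Our contribution to that step is the choice of the cut. No result from these papers is used in the proofs of optimality.

## 2 The checkpointing problem for multistage schemes

### 2.1 Schedules and their recomputations

Step $i$ reads $u_{i-1}$. It writes $u_i$ and a set $U_i$ of $\ell$ stage vectors, and we say that these vectors have *index* $i$. For a *stiffly accurate* scheme $u_i\in U_i$, and for a *general* scheme $u_i\notin U_i$. As in the recurrences of [8], no other relation among the vectors is exploited. Each stored vector takes one checkpointing unit. The work area for the current step is not counted.

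Divide the computation into rounds $m,m-1,\dots,1$, where round $j$ ends with adjoint step $j$. Let $F_j$ be the set of forward steps run in round $j$. The round *reads* $U_j$ and the inputs of these steps. It *keeps* the set $M_j$ of vectors that are in checkpoint memory during its adjoint step, and it passes on no other forward data. Put $M_{m+1}=\{u_0\}$. A *schedule* with $s$ units is any choice of these sets such that, for $1\le j\le m$,

> **(S)** $|M_j|\le s$, and every vector that round $j$ reads or keeps lies in $M_{j+1}$ or is written by a step in $F_j$.

Round $m$ necessarily runs all $m$ steps. Steps in later rounds are recomputations, so the *cost* is $\sum_{j<m}|F_j|$.

This definition allows several sweeps per round, incomplete sets of stages, and any order of access to memory. It checks the memory bound only at adjoint steps, which strengthens our lower bounds. The optimal schedules assembled below respect the bound at all times.

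### 2.2 Releasing checkpoints

We treat two rules together.

- **Free release.** Nothing is required beyond (S).
- **Retention.** A stored solution $u_a$ is kept through adjoint step $a+1$. That is, $u_a\in M_{j+1}$ and $a<j<m$ imply $u_a\in M_j$.

Retention is our reading of the practice in [8, Section 2.2 and Algorithm 3].

**Problem 1.** For a given release rule, find the least cost $P(m,s)$ of a schedule for $m$ steps with $s$ units.

Following [8], we use two auxiliary minima.

- $P_{\rm IS}(m,s)$ is the least cost when the initial state starts as a checkpoint. This requires $s\ge1$. Under retention it means that $u_0\in M_j$ for all $j$. Under free release it imposes nothing more.
- $P_{\rm SV}(m,s)$ is the least cost when step 1 is never recomputed, so that its stage values are saved from the first sweep.

An empty minimum is $\infty$. A schedule of cost zero must hold $U_1,\dots,U_{m-1}$ in $M_m$, and storing these vectors suffices. Hence

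$$
\begin{aligned}
P(m,s)=0&\iff s\ge(m-1)\ell,\\
P_{\rm IS}(m,s)=0&\iff s>(m-1)\ell\qquad\text{under retention}.
\end{aligned}\tag{1}
$$

Under free release, $P_{\rm IS}(m,s)=P(m,s)$ for $s\ge1$.

## 3 Optimality of `CAMS`

### 3.1 Splitting an arbitrary schedule

Define

$$R(m,s)=\min_{1\le k<m}\bigl(k+P_{\rm IS}(k,s)+P(m-k,s-1)\bigr).\tag{2}$$

If every round were a single sweep ending at the step to be reversed, we could cut at the first return to $u_0$. The following proof adapts that choice to arbitrary schedules.

**Lemma 3.1.** *For both kinds of scheme and both release rules, $P(m,s)\le P_{\rm IS}(m,s)\le R(m,s)$, and every schedule that recomputes step 1 costs at least $R(m,s)$.*

*Proof.* The first inequality holds by definition. For the second, keep $u_0$, advance to $u_k$, and reverse the last $m-k$ steps with the other $s-1$ units. Then reverse the first $k$ steps from $u_0$. The initial sweep of this last part adds $k$ recomputations.

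Now take a schedule that recomputes step 1. Let $W_j=F_j\cup\dots\cup F_{m-1}$ be the set of steps recomputed before adjoint step $j$, and choose

$$\text{the largest }k\text{ such that }\{1,\dots,k\}\subseteq W_k.$$

Since $1\in W_1$ and $W_m=\emptyset$, we have $1\le k<m$. By maximality, some step $i\le k+1$ is missing from $W_{k+1}$. We count three disjoint groups of recomputations.

**(a)** *Rounds $m-1,\dots,k$ contain at least $k$ recomputations of steps $\le k$.* This is the choice of $k$.

**(b)** *Rounds $k-1,\dots,1$ contain at least $P_{\rm IS}(k,s)$ recomputations.* Keep rounds $k,\dots,1$, erase all steps and vectors of index above $k$, and make round $k$ a full sweep from $u_0$. This truncation is a schedule for $k$ steps. In the original schedule $u_0\in M_m$, because step 1 is recomputed. Thus $s\ge1$, and under retention $u_0$ stays stored throughout.

**(c)** *Rounds $m-1,\dots,k+1$ contain at least $P(m-k,s-1)$ recomputations of steps $>k$.* Keep rounds $m,\dots,k+1$ and erase the steps $\le k$. In each $M_j$, replace any solution $u_a$ with $i\le a\le k$ by $u_k$, and erase all other vectors of index $\le k$. We check that this is a schedule for steps $k+1,\dots,m$ with initial state $u_k$ and $s-1$ units.

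*A unit is freed.* The original round $k$ reads a vector of index below $i$. If $i=k+1$, it reads $U_k$. Otherwise $i\in W_k\setminus W_{k+1}\subseteq F_k$, so it reads $u_{i-1}$. Steps only raise indices, so tracing this vector back through (S) gives a vector of index below $i$ in every $M_j$ with $j>k$. That vector is erased.

*All vectors remain available.* Only $u_k$ is in question, in rounds $j$ with $k<j<m$. If the new round reads or keeps $u_k$, the old round reads or keeps some $u_a$ with $i\le a\le k$. (Reading $u_k$ as an input puts $k+1$ in $W_{k+1}$, which forces $i\le k$.) Take the least such $a$. Then $a\notin F_j$: for $a=i$ by the choice of $i$, and for $a>i$ because step $a$ would read $u_{a-1}$. By (S), $u_a\in M_{j+1}$, so the new $M_{j+1}$ contains $u_k$.

Under retention, each replaced $u_a$ is kept through round $k+1$, and hence so is $u_k$. This proves (c). The three counts add up to a term of (2). ∎

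The remaining schedules reduce to a problem with one step fewer.

**Lemma 3.2.** *For $m\ge2$,*

$$
P_{\rm SV}(m,s)=
\begin{cases}
P(m-1,s-\ell)&\text{for general schemes, under either rule},\\
P_{\rm IS}(m-1,s-\ell+1)&\text{for stiffly accurate schemes, under retention}.
\end{cases}
$$

*Proof.* If step 1 is never recomputed, then $U_1\subseteq M_j$ for $2\le j\le m$. Erase step 1, round 1, $u_0$ and $U_1\setminus\{u_1\}$. What remains is a schedule for steps $2,\dots,m$ of no greater cost. For a general scheme this frees $\ell$ units. For a stiffly accurate scheme it frees $\ell-1$ units and leaves $u_1$ stored throughout. Conversely, precede such a schedule by step 1 and keep $U_1$ until the end. ∎

Every schedule either recomputes step 1 or does not. Lemma 3.1 therefore gives, for all $m\ge1$ and all $s$,

$$P=\min(R,P_{\rm SV})=\min(P_{\rm IS},P_{\rm SV}).\tag{3}$$

It remains to put these identities in the form published in [8].

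### 3.2 Stiffly accurate schemes

Here we set $P_{\rm IS}(0,s)=0$ for every integer $s$. By definition, $P_{\rm IS}(1,s)=0$ for $s\ge1$, and $P_{\rm IS}(m,s)=\infty$ for $m\ge1$ and $s\le0$.

**Theorem 3.3** (cf. [8, Lemma 4.1 and Theorem 4.2]). *For a stiffly accurate scheme under retention, $m\ge2$ and $s\ge1$,*

$$P(m,s)=\min\bigl(P_{\rm IS}(m,s),\,P_{\rm IS}(m-1,s-\ell+1)\bigr),\tag{4}$$

$$
P_{\rm IS}(m,s)=\min
\begin{cases}
\min\limits_{1\le k\le m}\bigl(k+P_{\rm IS}(k,s)+P_{\rm IS}(m-k,s-1)\bigr),\\
\min\limits_{1\le k\le m}\bigl(k-1+P_{\rm IS}(k-1,s)+P_{\rm IS}(m-k,s-\ell)\bigr).
\end{cases}\tag{5}
$$

*Proof.* Equation (4) is (3) combined with Lemma 3.2. It holds in fact for all $m\ge1$ and $s\ge0$, since both sides vanish for $m=1$.

If $u_0$ is retained and step 1 is never recomputed, then $u_0$ merely occupies a unit. Lemma 3.1 thus gives

$$P_{\rm IS}(m,s)=\min\bigl(R(m,s),\,P_{\rm SV}(m,s-1)\bigr).$$

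Substituting (4) into (2) produces the first line of (5) for $k<m$ and, after shifting $k$, the second line for $k\ge2$. The term $k=1$ of the second line is $P_{\rm SV}(m,s-1)$. The term $k=m$ of the first line is $m+P_{\rm IS}(m,s)$ and has no effect. ∎

### 3.3 General schemes

**Theorem 3.4** (cf. [8, Lemmas 4.3 and 4.4 and Theorem 4.5]). *For a general scheme under either release rule, $m\ge2$ and $s\ge1$,*

$$P(m,s)=\min\bigl(P_{\rm IS}(m,s),\,P_{\rm SV}(m,s)\bigr),\tag{6}$$

$$P_{\rm SV}(m,s)=\min\bigl(P_{\rm IS}(m-1,s-\ell),\,P_{\rm SV}(m-1,s-\ell)\bigr).\tag{7}$$

*Apart from its zeros, which are given in Section 2.2, $P_{\rm IS}(m,s)$ equals $m-1+P_{\rm IS}(m-1,s)$ if $m=2$ or $s=1$, and otherwise*

$$
P_{\rm IS}(m,s)=\min
\begin{cases}
\min\limits_{1\le k\le m-2}\bigl(k+P_{\rm IS}(k,s)+P_{\rm IS}(m-k,s-1)\bigr),\\
\min\limits_{2\le k\le m-1}\bigl(k-1+P_{\rm IS}(k-1,s)+P_{\rm SV}(m-k+1,s-1)\bigr).
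\end{cases}\tag{8}
$$

The zeros have to be treated as boundary values, because the right side of (8) is always positive.

*Proof.* Equations (6) and (7) follow at once from (3) and Lemma 3.2.

We next show, by induction on $m$ and for all $s$, that

$$P(m,s)>0\ \Longrightarrow\ P(m,s)=P_{\rm IS}(m,s)=R(m,s).\tag{9}$$

By Lemma 3.1 it suffices to prove $P\ge R$. For $m=1$, a positive $P$ is infinite. For $m\ge2$, by (3) we may assume $P(m,s)=P_{\rm SV}(m,s)$, and then

$$P(m,s)=P(m-1,s-\ell)=R(m-1,s-\ell)\ge R(m,s).$$

The last inequality holds term by term, since $P_{\rm IS}(k,s-\ell)\ge P_{\rm IS}(k,s)$ and

$$P(m-1-k,s-\ell-1)=P_{\rm SV}(m-k,s-1)\ge P(m-k,s-1).$$

By (1), the case $P(m,s)=0<P_{\rm IS}(m,s)$ occurs exactly under retention with $s=(m-1)\ell$. The term $k=1$ of (2) then equals 1, so $P_{\rm IS}=R=1$. Hence $P_{\rm IS}=R$ whenever $P_{\rm IS}>0$.

If $m=2$ or $s=1$, the only finite term of (2) is $k=m-1$. Otherwise that term is no smaller than the term $k=m-2$, because $P(2,s-1)\le1$ and truncation gives $P_{\rm IS}(m-2,s)\le P_{\rm IS}(m-1,s)$. Dropping it and substituting (3) into (2) yields (8). ∎

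### 3.4 Consequences for performance

`Revolve` and the modified `Revolve` of [8] produce schedules that obey retention. Hence, for the same number of units, neither needs fewer than $P(m,s)$ recomputations. This is [8, Proposition 4.6].

The proof above also eliminates the second table.

**Corollary 3.5.** *For a general scheme and $s\ge0$, we have $P(m,s)=0$ if $s\ge(m-1)\ell$, and otherwise*

$$P(m,s)=\min_{1\le k<m}\bigl(k+P(k,s)+P(m-k,s-1)+\delta_k\bigr),\qquad P(\cdot,-1)=\infty.$$

*Here $\delta_k=1$ if retention is imposed and $s=(k-1)\ell$, and $\delta_k=0$ in all other cases.*

*Proof.* Apply (1) and (9). For $s\ge1$, the preceding proof shows that $P_{\rm IS}(k,s)=P(k,s)+\delta_k$. For $s=0$ and $m\ge2$, both sides are infinite. ∎

**Remark 1.** The release rule affects the optimal value. For a general scheme with $\ell=2$, $m=10$ and $s=6$, Corollary 3.5 gives 8 under retention, in agreement with [8, Figure 6]. Free release allows 7. Store $u_0,u_4,U_8,U_9$ in the first sweep. Later recompute steps 5–7, storing $U_5,U_6$. Finally restore and release $u_0$, and recompute steps 1–4, storing $U_1,U_2,U_3$.

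**Remark 2.** Retention cannot be dropped from Theorem 3.3. For $\ell=2$, recurrence (5) gives $P_{\rm IS}(m,1)=m(m-1)/2$, and $P_{\rm IS}(m,2)=0,1,2,4,6$ for $m=1,\dots,5$. Thus (4) gives $P(5,2)=6$. With free release, five recomputations suffice:

1. Store $u_0$ and $u_3$ in the first sweep, and reverse step 5.
2. Recompute step 4 from $u_3$, reverse it, and release $u_3$.
3. Restore and release $u_0$. Recompute steps 1–3, storing $U_1$, and reverse step 3.
4. Recompute step 2 from $u_1\in U_1$, and reverse steps 2 and 1.

## 4 Conclusion

The optimality of `CAMS` comes down to whether the first step is ever recomputed. If it is not, that step can be removed together with the memory it occupies. If it is, the schedule splits at the largest $k$ for which steps $1,\dots,k$ have all been recomputed before adjoint step $k$. This alternative proves the recurrences for general schemes under either release rule, and those for stiffly accurate schemes under retention. For general schemes, one table with a recurrence of `Revolve` type computes the optimum.

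## References

[1] O. Beaumont, L. Eyraud-Dubois, J. Herrmann, A. Joly, and A. Shilova. 2019. Optimal checkpointing for heterogeneous chains: how to train deep neural networks with limited memory. arXiv:1911.13214.

[2] A. Griewank. 1992. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software* 1, 35–54.

[3] A. Griewank and A. Walther. 2000. Algorithm 799: Revolve: an implementation of checkpointing for the reverse or adjoint mode of computational differentiation. *ACM Transactions on Mathematical Software* 26, 19–45.

[4] A. Griewank and A. Walther. 2008. *Evaluating Derivatives*, 2nd ed., Chapter 12. SIAM.

[5] A. Gruslys, R. Munos, I. Danihelka, M. Lanctot, and A. Graves. 2016. Memory-efficient backpropagation through time. arXiv:1606.03401.

[6] J. R. Maddison. 2024. Step-based checkpointing with high-level algorithmic differentiation. *Journal of Computational Science* 82, 102405.

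[7] M. C. Thumann and D. Soloveichik. 2026. Energy-optimal scheduling for clocked reversible computing. arXiv:2610.24435.

[8] H. Zhang and E. M. Constantinescu. 2021. Optimal checkpointing for adjoint multistage time-stepping schemes. arXiv:2106.13879.
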